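\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}_N}
\newcommand{\cW}{\overline{\mathbb{W}}_N}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\law}{\stackrel{\rm (law)}{=}}
\newcommand{\qed}{\hfill\rule[-2pt]{3pt}{6pt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Reciprocal Time Relation
for Noncolliding Brownian Motion with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
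\maketitle

\begin{abstract}
Let finitely many noncolliding Brownian particles start from the origin with drift coefficients $\nu_1 \leq \dots \leq \nu_N$. Katori proved that their positions at time $t>0$, divided by $t$, have the same finite-dimensional distributions as the positions at time $1/t$ of the driftless system started from $\nu_1, \dots, \nu_N$. We deduce this theorem from one observation: time inversion of free Brownian motion exchanges the starting point and the drift, and does not change the event that no collision ever occurs. This proves a duality for strictly ordered starting points and drifts, and the theorem is its boundary case. We need no transformation rule for transition densities and no matrix model. The duality is also obtained for all weakly ordered starting points and drifts.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
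%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix $N \in \N=\{1,2,\dots\}$. The ordered configurations of $N$ particles at distinct points of a line form the Weyl chamber
\[
\W=\{\x=(x_1, \dots, x_N) \in \R^N : x_1<x_2<\dots<x_N\},
\]
whose closure we denote by $\cW$. It is a cone: $c\W=\W$ for every $c>0$. For $\va, \vb \in \R^N$ we put
\[
h_N(\va)=\prod_{1 \leq j<k \leq N}(a_k-a_j),
\qquad
D_N(\va,\vb)=\det_{1 \leq j,k \leq N}[e^{a_j b_k}].
\]
By the Karlin--McGregor formula \cite{KM59}, Brownian motion killed on leaving $\W$ has the transition density
\begin{equation}
q_N(t,\y|\x)=(2\pi t)^{-N/2} e^{-(|\x|^2+|\y|^2)/2t} D_N(\x,\y/t).
\label{eqn:KM}
\end{equation}

Let $\B$ be a standard Brownian motion in $\R^N$ with $\B(0)=\vo$. For $\x, \vnu \in \W$, Biane, Bougerol and O'Connell \cite[Sect.~5]{BBO05} showed that
\begin{equation}
{\rm Prob}\big(\x+\vnu t+\B(t) \in \W \mbox{ for all } t>0\big)
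=e^{-\vnu \cdot \x} D_N(\x,\vnu)>0.
\label{eqn:survival}
\end{equation}
The process $\x+\vnu t+\B(t)$ conditioned on this event is the {\it noncolliding Brownian motion with drift $\vnu$ started from $\x$}. We write $\PP^{\x}_{\vnu}$ for its law and $\X(t)$ for the coordinate process. The drift multiplies (\ref{eqn:KM}) by $e^{\vnu \cdot (\y-\x)-t|\vnu|^2/2}$, and the conditioning multiplies it by the ratio of the probabilities (\ref{eqn:survival}) at $\y$ and at $\x$. Thus $\X$ is a Markov process with transition density \cite{BBO05}
\begin{equation}
p_N^{\vnu}(t,\y|\x)
=e^{-t|\vnu|^2/2}\, \frac{D_N(\y,\vnu)}{D_N(\x,\vnu)}\, q_N(t,\y|\x).
\label{eqn:BBO}
\end{equation}
If $\x$ or $\vnu$ lies on the boundary of $\W$, the process is defined by passing to the limit in the densities. The limit $\vnu \to \vo$ gives $h_N(\y) q_N(t,\y|\x)/h_N(\x)$, the transition density of the driftless process, which is Dyson's model with $\beta=2$ \cite{Dys62,Gra99}.

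The {\it reciprocal time relation} of Katori \cite[Theorem 2.1]{Kat12} says that, for every $\vnu \in \cW$, the process $(\X(t)/t)_{t>0}$ under $\PP^{\vo}_{\vnu}$ is equivalent to $(\X(1/t))_{t>0}$ under $\PP^{\vnu}_{\vo}$. At the single time $t=1$, the symmetry between starting point and drift is due to Jones and O'Connell \cite{JO06}. Katori's proof is a calculation. It derives the one-time identity from the Schur function expansion of $D_N$, inserts it in the multitime density, transforms each factor $q_N$ under $(t,\y) \mapsto (1/t,\y/t)$, and reassembles the product.

\vskip 0.4cm
\noindent{\bf Remark 1} \,
The literature offers two other routes. The first is the theory of time inversion of Markov processes, developed for Bessel processes by Watanabe \cite{Wat75} and by Pitman and Yor \cite{PY81}. The criteria of Gallardo and Yor \cite{GY05} and of Lawi \cite[Theorem 2.3 and Sect.~5.2]{Law08} cover Dyson's model. They too rest on a calculation of the transition density of the inverted process. The second route is to invert time in a Hermitian Brownian motion with a matrix drift. Then both eigenvalue processes have to be identified, which is done by Dyson's theorem and the Harish-Chandra--Itzykson--Zuber integral; see \cite[Sect.~3.5]{AOW19} and \cite[Sect.~2]{Ass21} for the case with drift.
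\vskip 0.4cm

In the present paper we invert time {\it before} conditioning. At $\x=\vo$ this cannot be done directly, since the event in (\ref{eqn:survival}) then has probability zero. But once $\x$ and $\vnu$ are both moved inside the chamber, the two processes to be compared are a single Brownian path, read in two time scales and conditioned on a single event of positive probability. Nothing has to be computed. The theorem follows by taking the limit that defines its two sides.

It is classical that time inversion exchanges the starting point and the drift of a free Brownian motion. Time inversion has also been used by Defosseux \cite{Def21} to pass between conditioned Brownian motions in an alcove and in an affine Weyl chamber; see also \cite{BD18}. Our contribution is the short derivation of Katori's theorem from the classical fact.

Section 2 fixes the meaning of the boundary cases and states the results, and Sect.~3 contains their proofs. Appendix A proves an elementary lemma which guarantees that the defining limits exist. No result of \cite{Kat12}, and none of those in Remark 1, is used.

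%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $M \in \N$, $0<t_1<\dots<t_M$ and $\y_1, \dots, \y_M \in \W$. For $\x,\vnu \in \W$, by (\ref{eqn:BBO}), the joint density of $\X(t_1), \dots, \X(t_M)$ under $\PP^{\x}_{\vnu}$ is
\begin{equation}
f^{\x}_{\vnu}(t_1,\y_1; \dots; t_M,\y_M)
=e^{-t_M|\vnu|^2/2}\, \frac{D_N(\y_M,\vnu)}{D_N(\x,\vnu)}
\prod_{m=1}^{M} q_N(t_m-t_{m-1},\y_m|\y_{m-1}),
\label{eqn:multi}
\end{equation}
where $t_0=0$ and $\y_0=\x$. For boundary values of $\x$ or $\vnu$ this expression is of the form $0/0$, and in \cite{Kat12} it is read by l'H\^opital's rule. The following standard fact, proved in Appendix A, makes this reading precise.

\begin{lem}
\label{thm:E}
There is a continuous function $E_N$ on $\R^N \times \R^N$ such that
\[
D_N(\va,\vb)=h_N(\va) h_N(\vb) E_N(\va,\vb),
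\qquad
E_N(\vo,\vb)=E_N(\va,\vo)=\prod_{j=1}^N \frac{1}{(j-1)!}.
\]
\end{lem}

Insert (\ref{eqn:KM}) in the factor $m=1$ of (\ref{eqn:multi}). The factors $h_N(\x)$ and $h_N(\vnu)$ cancel, and
\begin{equation}
f^{\x}_{\vnu}
=G\, e^{-|\x|^2/2t_1-t_M|\vnu|^2/2}\,
\frac{E_N(\x,\y_1/t_1)\, E_N(\y_M,\vnu)}{E_N(\x,\vnu)},
\label{eqn:regular}
\end{equation}
where $G$ does not depend on $\x$ or $\vnu$. Hence, for fixed $t_m$ and $\y_m$, the density extends continuously in $(\x,\vnu)$ to
\[
U=\{(\x,\vnu) \in \cW \times \cW : E_N(\x,\vnu) \neq 0\}.
\]
The set $U$ is relatively open in $\cW \times \cW$, and it contains $(\vo,\vnu)$ and $(\vnu,\vo)$ for every $\vnu \in \cW$. At these points, therefore, the order in which limits are taken does not matter. The values $f^{\vo}_{\vnu}$ and $f^{\vnu}_{\vo}$ are the densities that define $\PP^{\vo}_{\vnu}$ and $\PP^{\vnu}_{\vo}$ in \cite[(2.1), (2.2)]{Kat12}.\footnote{Like the proof in \cite{Kat12}, ours concerns the process with these densities, whose drift field is $\nabla_{\x} \log D_N(\x,\vnu)$. The stochastic differential equation (2.3) of that paper plays no role in either proof.}

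As in \cite{Kat12}, the symbol $\law$ means equality of the joint distributions at every finite set of strictly positive times.

\begin{thm}[Katori]
\label{thm:main}
For every $N \in \N$ and every $\vnu \in \cW$,
\begin{equation}
\left( \frac{1}{t} \X(t),\ t>0,\ \PP^{\vo}_{\vnu} \right)
\law
\left( \X\Big(\frac{1}{t}\Big),\ t>0,\ \PP^{\vnu}_{\vo} \right).
\label{eqn:main}
\end{equation}
\end{thm}

Any coincidences among the $\nu_j$ are allowed. Applying the map $\y \mapsto \sum_{j=1}^N \delta_{y_j}$ to both sides gives the statement for unlabeled configurations, which is the form used in \cite{Kat12}.

The same argument gives the general duality suggested in Remark 3 of \cite{Kat12}. This supplement is not needed in the proof of Theorem \ref{thm:main}.

\begin{prop}
\label{thm:dual}
For every $N \in \N$ we have $U=\cW \times \cW$. For all $\x,\vnu \in \cW$, the functions $f^{\x}_{\vnu}$ form a consistent family of probability densities, and the corresponding laws satisfy
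\begin{equation}
\left( \frac{1}{t} \X(t),\ t>0,\ \PP^{\x}_{\vnu} \right)
\law
\left( \X\Big(\frac{1}{t}\Big),\ t>0,\ \PP^{\vnu}_{\x} \right).
\label{eqn:dual}
\end{equation}
\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\noindent{\it Proof of Theorem \ref{thm:main}} \,
Recall that $\widetilde{\B}(s)=s\B(1/s)$, $s>0$, is again a standard Brownian motion \cite[Chap.~I, Sect.~1]{RY99}. First let $\x,\vnu \in \W$, and put
\[
\Z(t)=\x+\vnu t+\B(t),
\qquad
\widetilde{\Z}(s)=s\Z(1/s)=\vnu+\x s+\widetilde{\B}(s).
\]
Since $\W$ is a cone,
\[
\{\Z(t) \in \W \mbox{ for all } t>0\}
=\{\widetilde{\Z}(s) \in \W \mbox{ for all } s>0\}.
\]
Conditionally on this event, $\Z$ has law $\PP^{\x}_{\vnu}$ and $\widetilde{\Z}$ has law $\PP^{\vnu}_{\x}$, by the definition of these laws. As $\Z(t)/t=\widetilde{\Z}(1/t)$, their joint densities satisfy
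\begin{equation}
f^{\x}_{\vnu}(t_1,\y_1; \dots; t_M,\y_M)
=(t_1 \cdots t_M)^{-N}
f^{\vnu}_{\x}\left(\frac{1}{t_M},\frac{\y_M}{t_M}; \dots;
\frac{1}{t_1},\frac{\y_1}{t_1}\right).
\label{eqn:key}
\end{equation}
This holds for all $\y_1, \dots, \y_M \in \W$, because both sides are continuous in these variables.

Now let $\vnu \in \cW$, and approach $(\vo,\vnu)$ from within $\W \times \W$. By (\ref{eqn:regular}) both sides of (\ref{eqn:key}) are continuous at this point. So (\ref{eqn:key}) holds with $\x=\vo$, and this is (\ref{eqn:main}). \qed

\vskip 0.4cm
\noindent{\bf Remark 2} \,
The conditioning argument uses only that the domain is a cone and that the event has positive probability. The explicit formulas (\ref{eqn:KM})--(\ref{eqn:BBO}) serve only to write down the densities and to define the process on the boundary.
\vskip 0.4cm

\noindent{\it Proof of Proposition \ref{thm:dual}} \,
The factor $G$ in (\ref{eqn:regular}) is
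\[
G=(2\pi t_1)^{-N/2} e^{-|\y_1|^2/2t_1}\, h_N(\y_1/t_1)\, h_N(\y_M)
\prod_{m=2}^M q_N(t_m-t_{m-1},\y_m|\y_{m-1}).
\]
Take $M=1$ and $t_1=1$. For $\x,\vnu \in \W$ the density (\ref{eqn:regular}) has total mass one, that is,
\[
E_N(\x,\vnu)=(2\pi)^{-N/2} \int_{\W}
e^{-(|\x|^2+|\vnu|^2+|\y|^2)/2}\, h_N(\y)^2\, E_N(\x,\y)\, E_N(\y,\vnu)\, d\y.
\]
By (\ref{eqn:survival}) and continuity, $E_N \geq 0$ on $\cW \times \cW$. Fatou's lemma then gives the same relation with $\geq$ in place of $=$ for all $\x,\vnu \in \cW$. By Lemma \ref{thm:E} the integrand is strictly positive for $\y \in \W$ near $\vo$. Hence $E_N(\x,\vnu)>0$, and $U=\cW \times \cW$.

Next let $(\x,\vnu)$ range over a compact subset of $\cW \times \cW$. By (\ref{eqn:regular}) and the bound (\ref{eqn:growth}) of Appendix A, there is a constant $C$ with
\[
0 \leq f^{\x}_{\vnu} \leq C\, G\, e^{C(|\y_1|+|\y_M|)}.
\]
The right-hand side is integrable over $(\W)^M$, because $q_N$ is at most the free heat kernel. By dominated convergence, total mass one and consistency pass from $\W \times \W$ to its closure. Finally, (\ref{eqn:key}) extends to the closure by continuity, which proves (\ref{eqn:dual}). \qed

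%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Determinants at coinciding points}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\noindent{\it Proof of Lemma \ref{thm:E}} \,
We use Newton's interpolation formula, with the divided differences in Hermite--Genocchi form \cite{dB05}. For a smooth function $g$ on $\R$ and $\va \in \R^N$ it reads
\[
g(a_i)=\sum_{j=1}^{N} \frac{L_{ij}(\va)}{(j-1)!}
\big\langle g^{(j-1)}(u_j) \big\rangle,
\qquad
L_{ij}(\va)=\prod_{\ell<j}(a_i-a_{\ell}).
\]
Here $u_j=s_1a_1+\dots+s_ja_j$, and $\langle \cdot \rangle$ is the uniform average over the weights $s_1, \dots, s_j \geq 0$ with sum one. The matrix $L(\va)$ is triangular with determinant $h_N(\va)$.

Applying the formula to $e^{uv}$ in each variable gives $[e^{a_jb_k}]=L(\va) K L(\vb)^{\sf T}$, where
\[
K_{jk}=\frac{1}{(j-1)!\,(k-1)!}
\Big\langle \partial_u^{j-1} \partial_v^{k-1} e^{uv}
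\Big|_{u=u_j,\, v=v_k} \Big\rangle .
\]
In this formula $v_k$ is a convex combination of $b_1, \dots, b_k$ with its own weights, and the average is over both sets of weights. Put $E_N(\va,\vb)=\det K$. This function is continuous, it is symmetric under $\va \leftrightarrow \vb$, and it gives the required factorization. If $\va=\vo$, the function being averaged is $\partial_v^{k-1} v^{j-1}$, which equals $0$ for $k>j$ and $(j-1)!$ for $k=j$. Then $K$ is triangular with diagonal entries $1/(j-1)!$. \qed

\vskip 0.3cm
For Proposition \ref{thm:dual} we also record a bound. Each derivative of $e^{uv}$ is a polynomial times $e^{uv}$, and $|u_j| \leq |\va|$, $|v_k| \leq |\vb|$. So for every $R>0$ there is a constant $C=C(N,R)$ such that
\begin{equation}
|E_N(\va,\vb)|=|E_N(\vb,\va)| \leq C e^{C|\vb|},
\qquad |\va| \leq R, \quad \vb \in \R^N.
\label{eqn:growth}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
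\end{document}
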